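# INSTABILITY AND R-SUPERLINEAR CONVERGENCE OF THE PARTITIONED BFGS UPDATE FOR NONLINEAR EQUALITY CONSTRAINED OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Partitioned BFGS Update of Coleman and Fenyes fits all blocks of the Hessian of the Lagrangian at once, including a range space block that the step never uses. We ask whether an error in that block can spread to the others and grow. We take the positive root of the cubic defining the update, and skip no updates. For exact quadratic data and arbitrary steps, the true Hessian is a stable fixed point if and only if the reduced Hessian is a multiple of the identity. The instability can also occur in the unit step SQP iteration. For every $q$ and $\Gamma$ we construct a $C^\infty$ problem and a run, convergent to a regular minimizer, whose matrix equals the exact Hessian infinitely often. Yet its $p$-step error ratios have upper limit at least $\Gamma$ for all $p\le q$. Nevertheless, under the usual smoothness and second order assumptions, the iteration is locally R-superlinearly convergent from every initial matrix with a positive definite null space block.

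**Key Words.** equality constraints, quasi-Newton method, sequential quadratic programming, bounded deterioration, R-superlinear convergence.

**Subject Classification.** AMS/MOS: 65K05, 90C53, 90C55.

**Abbreviated Title.** instability of the partitioned BFGS update

## 1. The Nonlinear Equality Problem and the Partitioned BFGS Update

The subject of this paper is a quasi-Newton update for the problem

$$\min_x f(x)\quad\text{subject to}\quad c(x)=0,\tag{NEP}$$

with $x\in R^n$, $c(x)\in R^t$, $t\ge1$ and $m=n-t\ge1$. Coleman and Fenyes (1988) proposed two updates for (NEP). Their Lower-Half Update (LHU) approximates only the two blocks of the Hessian which enter the step. Their Partitioned BFGS Update (PBU) approximates every block, and in their experiments the two behaved almost alike. The extra block looks harmless, since the step ignores it. However, the PBU ties it to the other blocks through a single least change problem. Can an error in the unused block enter the blocks that matter, and then return enlarged?

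We will see that it can, and that this destroys Q-linear convergence but not R-superlinear convergence.

Let $A(x)$ be the matrix of constraint gradients. Write $A=YR$, where $Q=[Y\ Z]$ is orthogonal, and let $L=f-\lambda^Tc$. We make the following *standard assumptions* at a solution $(x^*,\lambda^*)$:

- $f$ and $c$ have Lipschitz continuous second derivatives near $x^*$,
- $A(x^*)$ has full column rank and $Q(x)$ is Lipschitz continuous near $x^*$,
- $\nabla_xL(x^*,\lambda^*)=0$, $c(x^*)=0$, and the reduced Hessian is positive definite.

The transformed Hessian at the solution and its approximation are

$$B^*=Q^T\nabla_{xx}L\,Q=\begin{bmatrix}P^*&C^{*T}\\C^*&M^*\end{bmatrix},\qquad B=\begin{bmatrix}P&C^T\\C&M\end{bmatrix}.$$

Thus $P,C,M$ are the blocks $B_{YY},B_{ZY},B_{ZZ}$ of Coleman and Fenyes. We always take $B$ symmetric and $M$ positive definite. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm, and $|w|_G^2=w^TGw$.

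### 1.1. The Update

Let $d=(v,s)\ne0$ be a step, split into range and null space coordinates, and let $y=(y_Y,y_Z)$ be the gradient change. Put $a=|v|^2$, $\sigma=|s|^2$ and $b=s^TMs$. The PBU is

$$\begin{aligned}P_+&=P+u_Yv^T+vu_Y^T,\qquad C_+=C+u_Zv^T+su_Y^T,\\ M_+&=(I+2\alpha u_Zs^T)M(I+2\alpha su_Z^T),\qquad 1/\alpha=1-2s^Tu_Z,\end{aligned}\tag{1.1}$$

where $u=(u_Y,u_Z)$ is chosen so that $B_+d=y$. Written out, this condition is

$$\begin{aligned}|d|^2u_Y+(u^Td)\,v&=y_Y-Pv-C^Ts,\\ (a+2\alpha^2b)\,u_Z+(u_Y^Tv)\,s+\alpha Ms&=y_Z-Cv.\end{aligned}\tag{1.2}$$

For $v,s\neq0$, Coleman and Fenyes reduce (1.2) to a cubic $\alpha^3+\eta\alpha-\nu=0$, with $\nu=a^2/(b(2a+\sigma))>0$ and $\eta$ smooth in the data. It has exactly one positive root, which is simple. We always use this root, and return to the choice in Section 6. If $s=0$, then $\alpha=1$ and $M_+=M$. If $v=0$, the update requires $s^Ty_Z>0$ and $\alpha^2=s^Ty_Z/b$.

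In all cases $\det M_+=\alpha^2\det M$. If $s\ne0$, then (1.1) gives the BFGS form

$$M_+=M-\frac{Mss^TM}{b}+\frac{pp^T}{p^Ts},\qquad p=M_+s=y_Z-C_+v.\tag{1.3}$$

### 1.2. The Algorithm

Fix $\theta\in\{0,1\}$. The choice $\theta=1$ gives the SQP step, and $\theta=0$ gives the step in the local algorithm of Coleman and Fenyes. There is no line search and no skipping.

> PBU ALGORITHM
>
> INITIALIZE: Choose $x_0$ and $B_0$.
>
> DO WHILE ($g_k=Z_k^T\nabla f(x_k)\ne0$ or $c(x_k)\neq0$)
>
> - $v_k\leftarrow-R_k^{-T}c(x_k)$, $\ s_k\leftarrow-M_k^{-1}(g_k+\theta C_kv_k)$, $\ x_{k+1}\leftarrow x_k+Q_kd_k$.
> - $y_k\leftarrow Q_k^T(\nabla_xL(x_{k+1},\lambda_k)-\nabla_xL(x_k,\lambda_k))$, with $\lambda_k$ the least squares multiplier at $x_k$.
> - Obtain $B_{k+1}$ from $B_k,d_k,y_k$ by the PBU, and increase $k$.
>
> END

Section 2 reviews earlier work. In Section 3 we determine when the update is stable (Theorem 3.2). Section 4 proves local R-superlinear convergence (Theorem 4.2), and Section 5 shows that Q-linear convergence can fail (Theorem 5.3).

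## 2. Current Convergence Theory for Projected Quasi-Newton Methods

The classical local theory is that of Broyden, Dennis, and Moré (1973). One shows that the error in the matrix deteriorates at most by an amount proportional to the distance from the solution, and deduces Q-linear and then Q-superlinear convergence. For exact quadratic data this argument implies that a small matrix error stays small.

For (NEP), Nocedal and Overton (1985) obtained one-step Q-superlinear convergence with Broyden's update of $[C\ M]$. They obtained two-step convergence with a positive definite update of $M$ which is sometimes skipped. The closest work to ours is that of Gurwitz (1994) and of Wagner and Todd (2000). They proved local superlinear results for other updates of $[C\ M]$ which keep $M$ symmetric. Byrd and Nocedal (1991) and Biegler, Nocedal, and Schmid (1995) allow arbitrary positive definite initial matrices, using line searches together with extra gradients or update criteria. None of these methods has a block $P$. Coleman and Fenyes give no convergence theorem for the PBU, and we know of none since.

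The examples of Byrd (1985) and Yuan (1985) show that reduced Hessian methods may be only two-step superlinear. Their cause is the absence of the cross term from the step. Our example applies with the cross term present, and defeats any prescribed number of steps.

We borrow three tools. Potentials built from the trace and log-determinant are due to Byrd and Nocedal (1989). Rodomanov and Nesterov (2021) showed that log-determinant potentials can make BFGS estimates logarithmic in the condition number; we use for this purpose the divergence studied by Sra (2016). Finally, realizing a prescribed trajectory by flat perturbations of a quadratic is a known device, used for BFGS by Liu, Li, and Wen (2026).

## 3. Stability of the Partitioned BFGS Update

### 3.1. An Identity

Fix $\mu>0$, and let $B^\mu$ be $B^*$ with $M^*$ replaced by $\mu I$. Put $\hat P=P-P^*$, $\hat C=C-C^*$, and

$$V(B)=\|\hat P\|^2+2\|\hat C\|^2+\operatorname{tr}M-\mu\log\det(M/\mu),\qquad\omega(\alpha)=\frac1\alpha-1+\log\alpha\ge0.$$

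Since $\log z\le z/2$, we have

$$V(B)\ge\|\hat P\|^2+2\|\hat C\|^2+\tfrac12\operatorname{tr}M,\qquad\omega(\alpha)\ge\frac1{2\alpha}-1.\tag{3.1}$$

**Lemma 3.1**

*Let $r=y-B^\mu d$, $b_+=s^TM_+s$ and $D=\|P_+-P\|^2+2\|C_+-C\|^2+4b_+|u_Z|^2$. Then*

$$V(B)-V(B_+)=D+2\mu\,\omega(\alpha)-4u^Tr.\tag{3.2}$$

Proof:

Inverting (1.1) gives $M=(I-2u_Zs^T)M_+(I-2su_Z^T)$. Expanding about $B_+$ we find

$$\begin{aligned}\|\hat P\|^2-\|\hat P_+\|^2&=\|P_+-P\|^2-4u_Y^T\hat P_+v,\\2\|\hat C\|^2-2\|\hat C_+\|^2&=2\|C_+-C\|^2-4u_Z^T\hat C_+v-4u_Y^T\hat C_+^Ts,\\\operatorname{tr}M-\operatorname{tr}M_+&=4b_+|u_Z|^2-4u_Z^TM_+s.\end{aligned}$$

The terms with a minus sign on the right add up to $-4u^T(B_+-B^\mu)d-4\mu u_Z^Ts=-4u^Tr-2\mu(1-1/\alpha)$. The determinants contribute $2\mu\log\alpha$. ■

### 3.2. Exact Data

Suppose now that $y_k=B^*d_k$ for all $k$. We call $B^*$ *stable* if for every $\varepsilon>0$ there is a $\delta>0$ with the following property: $\|B_0-B^*\|<\delta$ implies $\|B_k-B^*\|<\varepsilon$ for all $k$ and all sequences of nonzero steps.

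**Theorem 3.2**

*$B^*$ is stable if and only if $M^*$ is a multiple of the identity. If $M^*=\mu I$, then $V(B_k)$ is nonincreasing from any $B_0$. Otherwise stability fails for a fixed periodic sequence of steps.*

Proof:

If $M^*=\mu I$, then $r=0$ in (3.2). The function $V$ has compact level sets in $\{M\succ0\}$ and its only minimizer is $B^*$, so $B^*$ is stable.

For the converse, fix $d$. The update is a smooth function of $B$ with fixed point $B^*$, at which $\alpha=1$ and $u=0$. Its derivative there sends $E$ to $E+\Lambda_d(u)$, where $\Lambda_d(u)$ has the blocks

$$u_Yv^T+vu_Y^T,\qquad u_Zv^T+su_Y^T,\qquad2(u_Zs^TM^*+M^*su_Z^T),$$

and $u$ solves $(E+\Lambda_d(u))d=0$.

This equation determines $u$. Indeed, if $\Lambda_d(u)d=0$, then $\gamma=u_Y^Tv$ and $z=u_Z^Ts$ satisfy $(2a+\sigma)\gamma+az=0$ and $\sigma\gamma+(a+4b)z=0$. Hence $\gamma=z=0$. Then $(a+\sigma)u_Y=0$ and $(a+2b)u_Z=0$.

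Let $e_0$ be a unit range space vector. Let $e_1,e_2$ be orthonormal eigenvectors of $M^*$, with eigenvalues $m_1<m_2$. Put $E_{li}=e_le_i^T+e_ie_l^T$. If $(i,j,l)$ is a permutation of $(0,1,2)$ and $d=d_ie_i+d_je_j$, then

$$\Lambda_d(e_l)=w_{li}d_iE_{li}+w_{lj}d_jE_{lj},$$

where $w_{li}=1$ if $l$ or $i$ is $0$, and $w_{li}=2m_i$ otherwise. The derivative therefore preserves the plane of matrices $\xi_iE_{li}+\xi_jE_{lj}$. In the coordinates $(\xi_i/\sqrt{w_{li}},\,\xi_j/\sqrt{w_{lj}})$ it is the orthogonal projection which annihilates $(\sqrt{w_{li}}\,d_i,\,\sqrt{w_{lj}}\,d_j)$.

Choose $h$ steps which turn this last vector from $(1,0)$ to $(0,1)$ through equal angles. Together they map

$$E_{lj}\mapsto-\kappa\sqrt{w_{li}/w_{lj}}\;E_{li},\qquad\kappa=\cos^h(\pi/2h).$$

Do this for $(i,j,l)=(0,1,2)$, $(1,2,0)$ and $(2,0,1)$ in turn. We obtain

$$E_{21}\mapsto-\frac{\kappa}{\sqrt{2m_1}}E_{20}\mapsto\frac{\kappa^2}{\sqrt{2m_1}}E_{01}\mapsto-\kappa^3\sqrt{\frac{m_2}{m_1}}\,E_{21}.$$

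As $h\to\infty$ we have $\kappa\to1$. For large $h$, the composition of the $3h$ updates is thus a smooth map whose derivative at $B^*$ has an eigenvalue of modulus greater than one. By Lyapunov's theorem on instability in the first approximation, this fixed point is unstable. ■

### 3.3. A Global Bound on the Growth

Although errors can grow geometrically near $B^*$, they cannot do so indefinitely. From now on $\mu=\lambda_{\min}(M^*)/2$.

**Lemma 3.3**

*There is a constant $K$, depending only on $M^*$, with the following property. If $|y-B^*d|\le\mu|d|/4$, then the update is well defined and*

$$\sqrt{V(B_+)}\le\sqrt{V(B)}+K,\qquad1/\alpha\le K(1+V(B)).$$

Proof:

If $v=0$ then $s^Ty_Z>0$, so the update exists. Scale $d$ and $y$ so that $|d|=1$; then $|r|\le K$. We claim that

$$4u^Tr\le D+K(1+\|\hat P_+\|).\tag{3.3}$$

If $a\ge1/2$, then $|u_Y|\le\|P_+-P\|$ and $|u_Z||v|\le\|C_+-C\|+|u_Y|$. Hence $|u|\le K\sqrt D$, and (3.3) follows.

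If $\sigma\ge1/2$, write $u=\kappa(-v,s)+u'$ with $\kappa=s^Tu_Z/\sigma=(1-1/\alpha)/(2\sigma)\le1$. Then $u'_Z\perp s$ and $C_+-C=u'_Zv^T+su_Y'^T$. The last two matrices are orthogonal, so

$$D\ge|u'_Y|^2+(a+b_+)|u'_Z|^2.$$

Let $\beta=(-v,s)^Tr$. Then $\beta\ge s^T(M^*-\mu I)s-\mu/4>0$, and so $\kappa\beta\le K$. Consequently

$$4u^Tr\le D+K+K/(a+b_+).$$

The quasi-Newton equation also gives $\beta=b_+-\mu\sigma-v^T\hat P_+v$. Thus $b_++a\|\hat P_+\|\ge\mu/2$, which proves (3.3).

Substituting (3.3) in (3.2) yields $V(B_+)+2\mu\omega(\alpha)\le V(B)+K(1+\sqrt{V(B_+)})$. Both assertions follow, using (3.1). ■

## 4. Analysis of the Local Convergence

Theorem 3.2 rules out a proof by bounded deterioration. We will use instead the fact that $v_{k+1}=O(|d_k|^2)$. A step with an appreciable range space component is then far shorter than its predecessor, and this gain pays for any damage done to the matrix. The remaining steps are nearly BFGS steps. For these we need a potential which is only logarithmic in both large and small eigenvalues.

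### 4.1. Steps in the Null Space

For positive definite $G$ and $M$ define

$$S(G,M)=2\log\det\frac{G+M}2-\log\det G-\log\det M=\sum_i\log\frac{(1+\lambda_i)^2}{4\lambda_i}\ge0,$$

where the $\lambda_i$ are the eigenvalues of $G^{-1}M$. If $e^{-\zeta}G\preceq G'\preceq e^\zeta G$, then

$$|S(G',M)-S(G,M)|\le3m\zeta.\tag{4.1}$$

**Lemma 4.1**

*Let $M_+$ be given by (1.3) with $p=Gs$. Put $\Delta=S(G,M)-S(G,M_+)$ and $\gamma=|Ms|_{(G+M)^{-1}}$. Then $\Delta\ge0$ and*

$$|s|_G\le4e^\Delta\gamma,\qquad|(G-M)s|_{(G+M_+)^{-1}}\le3\sqrt\Delta\,e^\Delta\gamma.$$

Proof:

By a congruence and a scaling we may take $G=I$ and $|s|=1$. Let $W=(I+M^{-1})^{-1}$ and $h=s^TWs$. Jensen's inequality gives $h\le b/(1+b)$.

The matrix $I+M_+^{-1}$ is the compression of $I+M^{-1}$ to $s^\perp$, plus $2ss^T$. Hence

$$\det(I+M_+^{-1})=2h\det(I+M^{-1}),\qquad W_+=W-\frac{Wss^TW}h+\frac{ss^T}2.$$

Since $\det M_+=\det M/b$, we obtain

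$$e^\Delta=\frac b{4h^2}\ge\frac{(1+b)^2}{4b}\ge1.$$

Also $\gamma^2=b-h\ge b^2/(1+b)\ge e^{-2\Delta}/16$, which is the first inequality.

Put $\beta=\sqrt b$ and $\kappa=e^{\Delta/2}=\beta/(2h)$, so that $\kappa\ge(1+\beta^2)/(2\beta)$. Using $(I+M_+)^{-1}=I-W_+$ we compute

$$\begin{aligned}|(I-M)s|^2_{(I+M_+)^{-1}}&=(b+1-4h)+\frac{(b-2h)^2}h-\frac{(b-1)^2}2\\&=2\beta^3(\kappa-1)+\tfrac12(\beta-1)^2(1+2\beta-\beta^2)\\&\le2\beta(1+\beta^2)(\kappa-1).\end{aligned}$$

The last line uses $1+2\beta-\beta^2\le2$ and $(\beta-1)^2\le2\beta(\kappa-1)$. After division by $\gamma^2\ge\beta^4/(1+\beta^2)$ the bound becomes

$$\frac{2(1+\beta^2)^2}{\beta^3}(\kappa-1)\le16\kappa^3(\kappa-1)\le8\Delta e^{2\Delta}.\qquad■$$

### 4.2. The Convergence Theorem

**Theorem 4.2**

*Let the standard assumptions hold, let $\theta\in\{0,1\}$, and let $B_0$ be any symmetric matrix with $M_0$ positive definite. There is an $\varepsilon>0$, depending on $B_0$, such that the PBU algorithm is well defined whenever $|x_0-x^*|<\varepsilon$. It either terminates at $x^*$, or satisfies*

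$$|x_k-x^*|\le k^{-k/5}\quad\text{for all large }k.$$

Proof:

We number the iterates from a large integer $k_0$, to be chosen. The constants $K$ depend on the problem and the initial matrix, but not on $k_0$, $k$ or the parameter $\tau\ge1$ below. Define

$$\delta_k=|x_k-x^*|,\quad\ell_k=|d_k|,\quad S_k=S(M^*,M_k),$$

$$\rho_k=|M_ks_k|_{(M^*+M_k)^{-1}}+4^k|v_k|,\qquad T_k(\tau)=\rho_ke^{(\tau+1)S_k}.$$

Near $x^*$ the standard assumptions and Taylor's theorem give $\delta_k\le K(|g_k|+|v_k|)$, so the algorithm can stop only at $x^*$. They also give

$$|y_k-B^*d_k|+|v_{k+1}|+|g_{k+1}-g_k-C^*v_k-M^*s_k|\le K\max(\delta_k,\delta_{k+1})\,\ell_k.\tag{4.2}$$

Suppose $\delta_j\le8^{-j}$ for $k_0\le j\le k$. By Lemma 3.3 and (3.1), $\|C_k\|\le Kk$ and $\|M_k\|\le Kk^2$. Each eigenvalue $\lambda$ of $M^{*-1}M_k$ satisfies $(1+\lambda)^2/(4\lambda)\le e^{S_k}$. Hence $|s_k|+|M_ks_k|\le Ke^{S_k}\rho_k$, and therefore

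$$\delta_k+\delta_{k+1}\le KT_k(\tau).\tag{4.3}$$

Suppose in addition that $\delta_{k+1}\le8^{-k-1}$. From $-M_{k+1}s_{k+1}=g_{k+1}+\theta C_{k+1}v_{k+1}$ and (4.2) we get

$$\rho_{k+1}\le|(M^*-M_k)s_k|_{(M^*+M_{k+1})^{-1}}+Kk|v_k|+K2^{-k}\ell_k.\tag{4.4}$$

We consider two cases.

- $|v_k|\le2^{-k}\ell_k$

Put $\zeta_k=k2^{-k}$. The vector $p$ in (1.3) satisfies $|p-M^*s_k|\le K\zeta_k|s_k|$. So $p=Gs_k$ for a symmetric $G$ with $\|G-M^*\|\le K\zeta_k$, and $G$ is positive definite when $k_0$ is large. Lemma 4.1, (4.1) and (4.4) provide a $\Delta\ge0$ such that

$$S_{k+1}\le S_k-\Delta+K\zeta_k,\qquad\rho_{k+1}\le K(\sqrt\Delta+\zeta_k)e^\Delta\rho_k.$$

Since $\sqrt\Delta\le\tau^{-1/2}e^{\tau\Delta}$, we conclude that

$$T_{k+1}(\tau)\le K(\tau^{-1/2}+\zeta_k)e^{K\tau\zeta_k}T_k(\tau).$$

- $|v_k|>2^{-k}\ell_k$

Now $\ell_k\le2^{-k}\rho_k$, so (4.4) gives $\rho_{k+1}\le Kk^22^{-k}\rho_k$. By Lemma 3.3,

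$$S_{k+1}-S_k=2\log\frac{\det(M^*+M_{k+1})}{\det(M^*+M_k)}-2\log\alpha\le K\log k.$$

Hence $T_{k+1}(\tau)\le2^{-k}k^{K\tau}T_k(\tau)$.

Combining the cases, there is a constant $K_0\ge1$ such that

$$T_{k+1}(\tau)\le K_0\tau^{-1/2}T_k(\tau)\qquad\text{whenever }k\ge K_0\tau\log k.\tag{4.5}$$

Take $\tau_0=64K_0^2$, and choose $k_0$ so that the condition in (4.5) holds for $\tau_0$ and all $k\ge k_0$. Then take the starting point so close to $x^*$ that $\delta_{k_0}\le8^{-k_0}$ and the right side of (4.3), for $k_0$ and $\tau_0$, is at most $8^{-k_0-1}$. Induction with (4.3) and (4.5) shows that $\delta_k\le8^{-k}$ and $T_{k+1}(\tau_0)\le T_k(\tau_0)/8$ for all $k\ge k_0$.

It follows that (4.5) holds along the whole run, for every $\tau$. For large $N$ apply it with $\tau=N^{0.45}$, from $k_1=\lceil\sqrt N\rceil$ to $N$. The two cases show that $S_{k_1}\le Kk_1\log k_1$, and we have $\rho_{k_1}\le1$. Thus

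$$\delta_N\le K\,(K_0N^{-0.225})^{N-k_1}\exp(KN^{0.95}\log N)\le N^{-N/5}.$$

Returning to the original numbering only weakens this bound. ■

## 5. Failure of Q-Linear Convergence

The steps used in Theorem 3.2 cannot simply be imposed on the algorithm, which chooses its own. Our way around this is to use runs that solve a quadratic program exactly. At the end of such a run, an arbitrarily small change in the problem dictates the direction of the next step.

### 5.1. Episodes

Fix an integer $q\ge1$ and $\Gamma>0$. Let $x=(\xi,z)\in R^t\times R^m$ with $m=q+2$, and consider the *model problem*

$$f_0=\tfrac12z^TM^*z,\qquad c_0=\xi,\qquad M^*=\operatorname{diag}(1,N^2,1,\dots,1).$$

Here $Q=I$, $P^*=0$ and $C^*=0$. The null space coordinate vectors are $e_1,\dots,e_m$. For now $t=q$, and the range space coordinate vectors are $w_1,\dots,w_q$.

An *episode* is a finite run of the algorithm on the model problem which ends at the origin. Scaling its starting point scales its iterates and leaves its matrices unchanged. Every $d\ne0$ is the first step from exactly one starting point, and it leads to $(0,z_+)$ with

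$$M^*z_+=(M^*-M)s-\theta Cv.\tag{5.1}$$

We will often use the following consequence of (1.2). If a sum of a range subspace and a null subspace contains $d$ and $y$ and is invariant under $B$, then it contains $u$, and $B$ changes only there.

- *Range episodes.* Let $w$ be a range coordinate vector with $Cw=0$, and start at $\rho w$. The single step is $v=-\rho w$, $s=0$. Whatever $y$ is, only the row and column of $B$ belonging to $w$ change, and $B_+w=-y/\rho$. On the model problem $y=0$.

- *Null episodes.* Let $Ms=\lambda M^*s$ and take $d=(0,s)$. The update replaces the generalized eigenvalue $\lambda$ by 1 and keeps the other eigenpairs. It leaves $P$ unchanged and replaces $C$ by $(I-ss^T/\sigma)C$. If $\lambda\ne1$, a second step parallel to $s$ reaches the origin and changes nothing more. When $M$ is diagonal, null episodes along $e_1,\dots,e_m$ produce $M=M^*$ and $C=0$. We call this list of episodes a *sweep*.

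- *Planar episodes.* Let $e$ be a unit vector with $Me=M^*e=\bar me$. Let the span of $w$ and $e$ be invariant under $B$, with entries $\pi=w^TPw$ and $\chi=e^TCw$. Take $d=(w,e)$. Then (1.1) and $B_+d=y$ give $\pi_+=-\chi_+=\bar m(\alpha^2-1)$ and $\pi_+-2\chi_+=\pi-2\chi-2e^Tu_Z$. Hence

$$3\bar m(\alpha^2-1)+1-\frac1\alpha=\pi-2\chi,\qquad\pi_+=\bar m(\alpha^2-1),\qquad M_+e=\alpha^2\bar me.\tag{5.2}$$

By (5.1), a planar episode ends after this step if $\theta\chi=0$. Otherwise it is completed by a null episode along $e$.

### 5.2. Amplifying an Error and Moving It into the Null Space

**Lemma 5.1**

*There are $\pi_0>0$ and $N_0\ge200$ such that the following holds for $N\ge N_0$. Let $C=0$ and $M=M^*$. Let $P$ be diagonal, with entry $\pi$ in the position of $w$, where $0<|\pi|\le\pi_0$. Then five episodes and a sweep restore $C=0$ and $M=M^*$, and change $P$ only by replacing $\pi$ with $F(\pi)$. The function $F$ is continuous, and*

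$$N/100\le F(\pi)/\pi\le N/90.$$

Proof:

Everything takes place in the span of $w,e_1,e_2$. The symbols $o(1)$ and $O(\cdot)$ refer to the joint limit $\pi\to0$, $N\to\infty$.

The first episode is the single step $v=w$, $s=(1,1/N)$, for which $a=1$, $b=2$ and $\sigma=1+N^{-2}$. Equations (1.2) become

$$(2+\sigma)u_Y+s^Tu_Z=-\pi,\qquad(1+4\alpha^2)u_Z=(1-\alpha)M^*s-u_Ys.$$

Multiplying the second by $s^T$ and using $2s^Tu_Z=1-1/\alpha$, we obtain

$$u_Y=\frac{(1-\alpha)(1+2\alpha)^2}{2\alpha\sigma},\qquad\pi=\frac{\alpha-1}{2\alpha}\left[\frac{(2+\sigma)(1+2\alpha)^2}\sigma-1\right].$$

Put $\beta=\alpha-1$. Since $\pi/\beta\ge4$, we have $\alpha\to1$, and so $\beta=\pi(1/13+o(1))$. With $J=\operatorname{diag}(1,N)$,

$$u_Y=-\beta\left(\tfrac92+o(1)\right),\qquad J^{-1}u_Z=\beta\left(\left(\tfrac7{10},-\tfrac15\right)+o(1)\right),\qquad Js=(1,1).$$

The new entry of $P$ is therefore $O(\beta)$. The new column of $C$ is $\big(O(\beta),\,-N\beta(\tfrac15+o(1))\big)$, and

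$$J^{-1}M_+J^{-1}=I+\beta\left(\begin{bmatrix}14/5&1\\1&-4/5\end{bmatrix}+o(1)\right).$$

The displayed constant matrix has distinct eigenvalues, and its eigenvectors have nonzero first components. The generalized eigenvectors of $(M_+,M^*)$ therefore depend continuously on $\pi\ne0$, and lie within an angle $O(1/N)$ of the $e_1$ axis.

Perform null episodes along these two vectors, and then along $e_1$. They restore $M=M^*$. Each of the three projections applied to $C$ is within $O(1/N)$ of the projection onto $e_1^\perp$. So the column of $C$ becomes $\chi e_2$, with $\chi=-N\beta(\tfrac15+o(1))$.

The fifth episode is planar, with $e=e_2$ and $\bar m=N^2$. The right side of the first equation in (5.2) is $N\beta(\tfrac25+o(1))$. The terms $3\bar m(\alpha^2-1)$ and $1-1/\alpha$ have the same sign, so the new root satisfies $\alpha-1=O(\beta/N)$. Hence

$$F(\pi)=N\beta\left(\tfrac2{15}+o(1)\right)=N\pi\left(\tfrac2{195}+o(1)\right).$$

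The matrix $M$ is now diagonal, and a sweep finishes the proof. ■

By the intermediate value theorem, each $\pi'$ with $0<|\pi'|\le N\pi_0/100$ has a preimage under $F$ of at most half its size. Repeating this, we see that $\pi'$ is reached exactly, by iterating $F$, from arbitrarily small initial values.

**Lemma 5.2**

*There are numbers $\pi_1,\dots,\pi_q$, independent of $N$, with the following property. If $C=0$, $M=M^*$ and $P=\operatorname{diag}(\pi_i)$, then after $q$ episodes we can perform an episode whose iterates $x^0,\dots,x^{q+1}=0$ satisfy $|x^q|\ge\Gamma|x^{q-p}|$ for $p=1,\dots,q$. At its end $M=M^*$.*

Proof:

Put $\bar e_0=0$ and $\bar e_i=e_{i+2}$ for $1\le i\le q$. On the span of these vectors $M^*$ is the identity. Define there the positive definite matrix

$$H=\sum_{i=1}^q\kappa_i(\bar e_i-\bar e_{i-1})(\bar e_i-\bar e_{i-1})^T,\qquad\kappa_1=\dots=\kappa_{q-1}=1,\quad\kappa_q=1+\Gamma\sqrt q.$$

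Let $\varphi_i$ be orthonormal eigenvectors of $H$, with eigenvalues $\alpha_i^{-2}$ and $\alpha_i>0$. Set $\pi_i=3(\alpha_i^2-1)+1-1/\alpha_i$. The left side of the first equation in (5.2) increases with $\alpha$. So the one-step planar episodes $(w_i,\varphi_i)$ make this block of $M$ equal to $H^{-1}$.

Now start at $\xi=0$, $z=z^0$, where $z^j=\bar e_{j+1}+\dots+\bar e_q$ for $j<q$. All steps have $v=0$. A BFGS step along $\bar e_j$ replaces row and column $j$ of the inverse matrix by those of the identity. Moreover $Hz^j=\kappa_{j+1}(\bar e_{j+1}-\bar e_j)$. By induction, the step from $z^j$ is $-\kappa_{j+1}\bar e_{j+1}$.

The iterates are thus $z^0,\dots,z^{q-1}$, followed by $-\Gamma\sqrt q\,\bar e_q$. At that point $M=M^*$, and the next step reaches the origin. Finally, $|z^{q-p}|=\sqrt p$. ■

### 5.3. Joining the Episodes

Fix $N\ge N_0$ with $N\pi_0/100\ge\max_i|\pi_i|$. A *round* consists of the following operations, applied to $B=B^*$.

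1. For each $i$ with $\pi_i\ne0$, plant a small *seed* in the diagonal position $w_i$ of $P$. Then apply Lemma 5.1 repeatedly until this entry equals $\pi_i$.
2. Perform the episodes of Lemma 5.2, and then a sweep.
3. Perform range episodes along $w_1,\dots,w_q$.

A round ends with $B=B^*$. It remains to plant the seeds and to fit infinitely many rounds into one smooth problem.

**Theorem 5.3**

*Let $q\ge1$, $\Gamma>0$ and $\theta\in\{0,1\}$. There is a problem (NEP) in $4q+9$ variables, with $C^\infty$ data satisfying the standard assumptions, and an infinite run $x_k\to x^*$ of the PBU algorithm, such that*

(i) *$B_k=B^*=\nabla_{xx}L(x_k,\lambda_k)$ for infinitely many $k$, and*

(ii) *$\displaystyle\limsup_{k\to\infty}\frac{|x_{k+p}-x^*|}{|x_k-x^*|}\ge\Gamma$ for every $p=1,\dots,q$.*

Proof:

Add $m+q+5$ *spare* range coordinates to the model problem. Form an infinite list of episodes by repeating the round, with three insertions:

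- Before every episode that is not a range episode, insert a *relay*. This is a range episode along a spare vector whose row and column in $B$ are zero.
- After every sweep, insert range episodes along all the spare vectors.
- Represent each seed by a range episode along $w_i$.

Let episode $j$, after scaling, start at $p_j$ and have its nonzero iterates in $r_j\le|x|\le R_j$. Choose the scales so that $16R_{j+1}<r_j$. Let $\psi_j$ be a smooth cutoff which vanishes outside $r_j/4\le|x|\le4R_j$ and equals 1 near $r_j/2\le|x|\le2R_j$. Put $o_j=\sum_{l>j}p_l$ and define

$$f=f_0+\sum_j\psi_j(x)\big[f_0(x-o_j)-f_0(x)+h_j^T\xi\big],\qquad c=c_0+\sum_j\psi_j(x)\big[c_0(x-o_j)-c_0(x)\big].$$

The vectors $h_j$ are zero, except in the relay that follows a seed.

Once $\psi_j$ is fixed, choose $\varepsilon_j\le r_j/(2j)$ so small that $|o_j|,|h_j|\le\varepsilon_j$ makes the $C^j$ norms of the $j$th terms at most $2^{-j}$. We secure $|o_j|\le\varepsilon_j$ by making all later scales small. The choice of $h_j$ is given below.

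Both series then converge in every $C^r$ norm, and all derivatives of their sums vanish at the origin. Take $Q(x)$ from the Gram–Schmidt process applied to the columns of $A(x)$ followed by $e_1,\dots,e_m$. Then $x^*=0$, $\lambda^*=0$ satisfy the standard assumptions, with the same $B^*$ as the model problem.

Where $\psi_j\equiv1$, the problem is the model translated by $o_j$, plus the term $h_j^T\xi$. This term affects neither the steps nor the gradient differences. Also $Q=I$ and $A$ is the same constant matrix on all these regions, so the multipliers cancel from $y$. Starting from $o_j+p_j$, the algorithm follows the translated episode and arrives at $o_j=o_{j+1}+p_{j+1}$, where the next episode starts.

There is just one discrepancy. The final gradient of episode $j$ is evaluated in region $j+1$, so its final vector $y$ receives the extra term

$$(h_{j+1}-h_j,\ M^*z_{j+1}),\tag{5.3}$$

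where $z_{j+1}$ is the null space part of $p_{j+1}$. Range episodes start with $z=0$. Hence (5.3) vanishes unless episode $j$ is a relay or a seed.

*Seeds.* Let $p_j=\rho w_i$ and take $h_{j+1}=-\pi\rho w_i$. Then $B_+w_i=\pi w_i$, as required. The relay $j+1$ and its cutoff do not depend on $\pi$. We may therefore choose $\pi$ after $\varepsilon_{j+1}$, so small that $|h_{j+1}|\le\varepsilon_{j+1}$, and such that iterating $F$ leads from $\pi$ to $\pi_i$.

*Relays.* In a relay, (5.3) changes only one spare row and column. The steps of the original round have no spare components. By (1.2), neither these steps nor the updates of the nonspare principal submatrix depend on the spare rows and columns. So each round proceeds exactly as described.

*The supply of spare vectors.* Since $y$ never has spare components, a zero spare row stays zero until its vector is used. At the end of a sweep we have $C=0$, spare columns included. Indeed, columns present before the sweep are annihilated by the $m$ projections. The column created by the relay preceding the episode along $e_i$ is parallel to $e_i$ by (5.3), and that episode annihilates it. The inserted range episodes then set all spare rows and columns to zero. At most $m+q+5$ relays occur between two such cleanings, so a zero spare row is always available.

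Every round thus ends with $B_k=B^*$, at a point where $\nabla^2f=B^*$ and $\nabla^2c_i=0$. This proves (i). Since $|o_j|/r_j\to0$, the error ratios in the last episode of Lemma 5.2 approach their model values. This proves (ii). ■

Restarting this run at the end of a late round, we obtain the same behavior from the exact Hessian and from points arbitrarily close to $x^*$.

## 6. Discussion

The three theorems describe a method which is locally R-superlinear although it lacks the stability on which the classical proofs rest. In Lemma 5.1 the whole error starts in $P$, where it has no effect on the step. It passes into $C$ and $M$ and comes back multiplied by about $N/100$. This route does not exist in the two-stage alternative of Coleman and Fenyes, which applies the LHU first and updates $P$ afterwards, because there $P$ never enters the lower half.

Coleman and Fenyes choose among real roots by an empirical rule. The loss of Q-superlinear convergence does not depend on our preference for the positive root. Take $q=1$ and $\Gamma$ small in Theorem 5.3, and let the scales decrease quickly. Then all the matrices stay in any prescribed neighborhood of $B^*$, and only three directions with $v,s\ne0$ occur. At $B^*$ the cubic is $(\alpha-1)(\alpha^2+\alpha+\nu)$, and its other real roots lie in $(-1,0)$. Both of their criteria, closeness to the BFGS root and least change in the Cholesky factor, single out $\alpha=1$ there. By continuity they select the positive root nearby.

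We have not analyzed their line search or their condition number safeguard. The problem in Theorem 5.3 is built for the purpose: its reduced Hessian is ill-conditioned and its dimension grows with $q$. It does not conflict with the good average performance they report. Theorem 3.2 characterizes instability for arbitrary steps, but we do not know exactly which reduced Hessians allow the algorithm's own steps to exploit it. Nor do we know whether the matrices in Theorem 4.2 can be unbounded.
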